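\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\ex}[2]{{\E}_{#1}\left[#2\right]}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal X}
\newcommand{\Dens}{\mathcal P}
\newcommand{\Fam}{\mathcal E}
\newcommand{\Class}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{Deformed Exponential Families and their Marginal Polytopes under Change of the Reference Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Pistone has extended the theory of the marginal polytope to $\phi$-exponential families with a fixed reference density. We show how far such a family is from being independent of that density, on a finite state space of $N$ points separated by the statistics. We determine all the densities connected to a given one by repeatedly moving the reference density inside the family. Unless $\log\exp_\phi$ is a polynomial, these are all the positive densities. For self-dual deformations with power growth, such as that of Kaniadakis, we determine the worst-case number of moves within a factor of 4. With a single statistic and $N$ odd, it is exactly $N$.
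\end{abstract}

\end{frontmatter}

\section{Introduction}

A classical exponential family has the same statistics, hence the same marginal polytope, whichever member is used as the reference density. The manifold of \citet{PS} rests on this invariance. \citet{P11} proves that the convex duality on the marginal polytope survives the deformation of the exponential when the reference density is fixed. He ends by suggesting an extension in the direction of that manifold, and by raising the dependence of the chart on the reference density. We study that dependence here, on a finite state space.

Sec.~\ref{sec:background} defines a \emph{step} as a move of the reference density inside the family. In Sec.~\ref{sec:change} we find the densities connected by steps, for every deformation admitted by \citet{P11}. If $\log\exp_\phi$ is not a polynomial, a single statistic that separates the points connects all positive densities. We deduce that, for a self-dual non-classical deformation, only the saturated family is $\phi$-exponential with respect to each of its members, even if the statistics may vary with the member. Its marginal polytope is a simplex. In Sec.~\ref{sec:length} we count the steps, for self-dual deformations with power growth. The lower and upper bounds agree within a factor of 4 for all statistics, and exactly for one statistic with an odd number of values.

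It is known that some invariance is lost. \citet[Sec.~4]{P09} computes the change of chart for the Kaniadakis exponential, which is not affine. A step is also a minimum divergence update, and several consistency properties of such updates single out the Kullback--Leibler divergence, see \citet{SJ}, \citet{Cs}, \citet{Am} and, most recently, \citet{BLG}. \citet{Na} characterizes the simplex by being an $\alpha$-family for two values of $\alpha$. These results say when an invariance fails. To our knowledge, neither the set of densities that can be reached nor the number of steps has been determined before.

\section{Background}
\label{sec:background}

We use the deformations of \citet{Nau} with the assumptions of \citet{P11}. The function $\phi\colon\reals_>\to\reals_>$ is increasing and absolutely continuous, and $\ln_\phi(v)=\int_1^v dy/\phi(y)$ has range $\reals$. We write
\begin{equation*}
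f=\exp_\phi=\ln_\phi^{-1},\qquad g=\log f,\qquad \psi=g'.
\end{equation*}
Then $f$ is convex, $g$ is a $C^1$ bijection of $\reals$ with $g(0)=0$, and the rate function $\psi$ is positive. The deformation is \emph{classical} if $g$ is linear. It is \emph{self-dual} if $f(u)f(-u)=1$, that is, if $g$ is odd.

The state space $\X$ has $N\ge2$ points, $L=\reals^\X$ carries the maximum norm, and $\Dens$ is the set of strictly positive densities. Only ratios of densities matter, so we use the counting measure. Throughout, the statistics $H=(H_1,\dots,H_m)$ separate the points, and the marginal polytope $M$, the convex hull of $H(\X)$, has dimension $m$. Any non-constant $H$ reduces to this case by merging points and dropping redundant statistics. With $W=\Span(1,H_1,\dots,H_m)$, the $\phi$-exponential family with reference density $p\in\Dens$ is
\begin{equation*}
\Fam(p)=\left\{f(w)\,p\colon w\in W,\ \ex p{f(w)}=1\right\}.
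\end{equation*}
It is \emph{saturated} if $W=L$, that is, if $M$ is a simplex with vertex set $H(\X)$.

Two densities $p,q$ form a \emph{step} if $q\in\Fam(p)$ or $p\in\Fam(q)$. In the self-dual case the two conditions are equivalent. A \emph{chain} of length $k$ is a sequence $p_0,\dots,p_k$ in which consecutive densities form a step. We denote by $\Class(p)$ the set of densities joined to $p$ by a chain. We denote by $D\le+\infty$ the least $k$ such that any two elements of $\Dens$ are joined by a chain of length at most $k$.

If $F'=\ln_\phi$, the Lagrange conditions show that each $q\in\Fam(p)$ minimizes the divergence $\ex p{F(q/p)}$ among the densities with the same mean of $H$. In the self-dual case, a chain is therefore a sequence of minimum divergence updates to prescribed points of $M$. In the classical case only the last of these points matters, and $\Class(p)=\Fam(p)$.

We shall construct approximate chains and make them exact with the following standard fact.

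\begin{lemma}\label{lem:brouwer}
Let $\Phi$ be a homeomorphism between open subsets of $\reals^n$, and let $z$ be in its range. There are a compact subset $K$ of its domain and $\delta>0$ such that each continuous $\Psi\colon K\to\reals^n$ with $\sup_K\|\Psi-\Phi\|\le\delta$ takes every value $z'$ with $\|z'-z\|\le\delta$.
\end{lemma}
\begin{proof}
Choose a closed ball $B$ in the range, with center $z$ and radius $2\delta$, and put $K=\Phi^{-1}(B)$. The map $y\mapsto z'+y-\Psi(\Phi^{-1}(y))$ sends $B$ into $B$, so it has a fixed point by Brouwer's theorem.
\end{proof}

\section{Change of the reference density}
\label{sec:change}

For $p\in\Dens$ and $u\in L$ we write $p*u=e^up/\ex p{e^u}$. Let $W^\pm$ be the open set of those $w\in W$ that take both signs on $\X$.

The exceptional role of polynomials in the next theorem is familiar from ridge approximation \citep{LLPS}. The differences in item~\ref{it:span} are those of the Darmois--Skitovich theorem \citep{KLR}, and item~\ref{it:class} follows the pattern of the orbit theorem of \citet{Su}. What is specific here is that each step has to be normalized at the current density.

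\begin{theorem}\label{th:class}
If $g$ is a polynomial of degree $d$, let $U\subset L$ be the space of polynomials in $H$ of degree at most $d$. Otherwise let $U=L$.
\begin{enumerate}
\item\label{it:span} The random variables $g(w)$, $w\in W^\pm$, span $U$.
\item\label{it:class} For every $p\in\Dens$, the set $\Class(p)$ is the classical exponential family $\{p*u\colon u\in U\}$. In particular, $\Class(p)=\Dens$ if $g$ is not a polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Clearly $g(w)\in U$ for all $w\in W$. Let $\nu\in L$ satisfy
\begin{equation}\label{eq:nu}
\sum_x\nu(x)g(w(x))=0,\qquad w\in W^\pm.
\end{equation}
We have to show that $\nu$ is orthogonal to $U$.

If $g$ is a polynomial, Eq.~\eqref{eq:nu} extends to all of $W$. Replace $w$ by $w+a$ and differentiate in $a\in\reals$. The derivatives of $g$ span the polynomials of degree at most $d$, so $\nu$ is orthogonal to $w^d$ for each $w\in W$. These powers span $U$.

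Let $g$ be non-polynomial and suppose $\nu\ne0$. Since $g(tw)/t\to\psi(0)w$ as $t\downarrow0$, $\nu$ is orthogonal to $W$. As $W$ interpolates arbitrary values at two points, the support of $\nu$ contains three points. For one of them, say $x_0$, some $w_0\in W$ vanishes at $x_0$ and has opposite signs at the other two. (If their images under $H$ are collinear, take the middle one.) For each $x\neq x_0$ choose $v_x\in W$ with $v_x(x)=0$ and $v_x(x_0)=1$.

Fix $a\in\reals$. For a large $R$ and all small $s,t$, we have
\begin{equation*}
Rw_0+a+s+t\sum_{x\in J}v_x\in W^\pm\quad\text{for all }J\subset\X\setminus\{x_0\}.
\end{equation*}
Insert these functions in Eq.~\eqref{eq:nu} and sum with the signs $(-1)^{|J|}$. Every term with $x\ne x_0$ cancels. Hence the difference of $g$ of order $N-1$ and increment $t$ vanishes at $a+s$. Near $a$, the mollifications of $g$ are then polynomials of degree at most $N-2$, and so is $g$. As $a$ is arbitrary, $g$ is a polynomial, a contradiction.

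\item A step changes the logarithm of the density by $\pm g(w)\in U$, so $\Class(p)\subset p*U$.

For the converse, consider continuous maps $\Theta(r,z)\in\Dens$ of a density $r$ and a parameter $z$ in an open subset of a Euclidean space. Call $\Theta$ \emph{attainable} if it is a locally uniform limit of continuous maps $\Theta_n$ with $\Theta_n(r,z)\in\Class(r)$. Compositions of attainable maps are attainable, also when their parameters depend continuously on the initial data.

First, $(r,w)\mapsto r*w$, $w\in W$, is attainable. Let $T_wr=f(w-a)r$, where the normalizing constant $a=a(r,w)$ is continuous and lies between $\min w$ and $\max w$. The map $T_{w/(n\psi(0))}$ adds to $\log r$ the function $w/n$, a constant, and an error $o(1/n)$, uniformly in $r$ and in bounded $w$. Its $n$-th iterate therefore converges to $r*w$.

Next, for either sign, $(r,w)\mapsto r*(\pm g(w))$, $w\in W^\pm$, is attainable. The derivative of
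\begin{equation*}
t\mapsto\ex{r*tw}{e^{\pm g(w)}}
\end{equation*}
is the covariance of $w$ and a strictly monotone function of $w$, so it never vanishes. The limits at infinity are $e^{\pm g(\min w)}$ and $e^{\pm g(\max w)}$, which lie on opposite sides of 1. Hence the value 1 is taken at a unique $t$, continuous in $(r,w)$. For this $t$, the densities $r*tw$ and $r*(tw\pm g(w))$ form a step. Our map is the composition of $*\,tw$, this step, and $*\,(-tw)$.

Finally, the derivatives $\psi(w)v$ of $g(w)$, with $w\in W^\pm$ and $v\in W$, belong to $U$. They span $U$ by item~\ref{it:span}, because $g(w)=\int_0^1\psi(tw)w\,dt$. Choose among them a basis $\psi(w_j)v_j$, $j=1,\dots,k$, of $U$ modulo the constants. Then
\begin{equation*}
\Phi(t_1,\dots,t_k)=\sum_{j=1}^k\bigl(g(w_j+t_jv_j)-g(w_j)\bigr)
\end{equation*}
is a local diffeomorphism at 0 into $U/\reals\cong p*U$. The map $t\mapsto p*\Phi(t)$ is a locally uniform limit of continuous maps into $\Class(p)$. By Lemma~\ref{lem:brouwer}, $\Class(p)$ contains a neighborhood of $p$ in $p*U$. This holds for every $p$, so the classes partition the connected set $p*U$ into open sets. Hence there is only one class.\qedhere
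\end{enumerate}
\end{proof}

\begin{example}[Kaniadakis]\label{ex:kaniadakis}
The exponential of \citet{Ka}, with $0<\kappa<1$, has $g(u)=\kappa^{-1}\arsinh(\kappa u)$. The only non-empty model that contains $\Fam(q)$ for each of its members $q$ is $\Dens$. Even for $m=1$, when $M$ is a segment, this model has a simplex of dimension $N-1$ as its marginal polytope.
\end{example}

\begin{example}[Cubic]
The polynomial case occurs. For $g(u)=u+u^3/3$ we have $\psi'+\psi^2=2u+(1+u^2)^2>0$, so $e^g$ is convex and is a self-dual deformed exponential. If $m=1$ and $N\ge4$, then $\Class(p)$ is the classical family of $H,H^2,H^3$. Its marginal polytope is a cyclic polytope of dimension 3.
\end{example}

One might try to recover the invariance by letting the statistics, and with them the polytope, depend on the reference density. For self-dual deformations this does not help.

\begin{theorem}\label{th:simplex}
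Let the deformation be self-dual and not classical. Assume that for each $q\in\Fam(p)$ there is a linear space $W_q\subset L$, containing the constants, with
\begin{equation*}
\Fam(p)=\left\{f(w)\,q\colon w\in W_q,\ \ex q{f(w)}=1\right\}.
\end{equation*}
Then $\Fam(p)$ is saturated.
\end{theorem}
\begin{proof}
We may take $W_p=W$. Let $h\in W$ be injective on $\X$, and consider the chains that start at $p$ and are defined by the single statistic $h$. We claim that each density $q$ of such a chain satisfies $q\in\Fam(p)$ and $h\in W_q$. Assume this for $q$, and let $r=f(w)q\ne q$ with $w\in\Span(1,h)$. Then $r\in\Fam(p)$. From $q=f(-w)r$ we get $-w\in W_r$. As $w$ is not constant, $h\in W_r$, which proves the claim.

Th.~\ref{th:class}, applied to $h$, now gives $p*th^2\in\Fam(p)$ for all $t$. That is,
\begin{equation*}
g^{-1}\left(th^2-\log\ex p{e^{th^2}}\right)\in W.
\end{equation*}
Differentiating at $t=0$ gives $h^2\in W$. The injective elements are dense in $W$, so $W$ is closed under squares. It is thus an algebra that contains the constants and separates the points, and $W=L$.
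\end{proof}

\section{Length of the chains}
\label{sec:length}

We say that the deformation has \emph{power growth} if there is $\beta>0$ such that $f(\lambda u)/f(u)\to\lambda^\beta$ as $u\to+\infty$, for all $\lambda>0$. Example~\ref{ex:kaniadakis} has $\beta=1/\kappa$. By monotonicity the convergence is locally uniform in $\lambda$. For a self-dual deformation with power growth we therefore have, as $\Lambda\to+\infty$,
\begin{equation}\label{eq:asy}
g(\Lambda y)=\sgn(y)\bigl(g(\Lambda)+\beta\log|y|\bigr)+o(1),
\end{equation}
locally uniformly in $y\ne0$. Moreover,
\begin{equation}\label{eq:ratio}
\sup_{u\ge0}\bigl(g(\Gamma u)-g(u)\bigr)<+\infty\qquad\text{for each }\Gamma\ge1.
\end{equation}

The number $D$ turns out to be governed by the way hyperplanes cut $H(\X)$. A \emph{flag} is a list $h_1,\dots,h_t\in W$ whose \emph{layers}
\begin{equation*}
B_l=\{x\in\X\colon h_1(x)=\dots=h_{l-1}(x)=0,\ h_l(x)\ne0\}
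\end{equation*}
are non-empty and cover $\X$. The \emph{space} of the flag is the span of the functions $s_l=\sgn(h_l)\one_{B_l}$. There are finitely many such spaces. Let $\tau$ be the least number of them whose sum is $L$. If $h$ vanishes only at $x$, the space of the flag $(h,1)$ contains $\one_{\{x\}}$, so $\tau\le N$. The number $\tau$ does not depend on $\phi$.

These spaces are spanned by the cones of the real Bergman fan of $H(\X)$, see \citet{AKW} and \citet{CLY}. Our lower bound is a logarithmic limit argument in the manner of \citet{Be}.

For non-empty $S\subset\X$, let $\rk S$ be one plus the affine dimension of $H(S)$. Put
\begin{equation*}
A=\max_S\frac{|S|}{\rk S},\qquad \rho(n)=\min_{|S|=n}\rk S.
\end{equation*}
We need one result from discrete geometry, deduced by \citet{BE} from a theorem of \citet{Ha}; see also \citet[Cor.~1.1]{GK}. It says that each non-empty $S$ has a subset $I$ such that $|I|\ge\frac12\rk S$, the points $H(I)$ are affinely independent, and their affine hull contains no other point of $H(S)$.

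\begin{theorem}\label{th:length}
Let the deformation be self-dual with power growth.
\begin{enumerate}
\item $D\ge\tau$.
\item $D\le4\tau$.
\item\label{it:tau} $A\le\tau\le\sum_{n=1}^N2/\rho(n)\le2A\bigl(1+\log(m+1)\bigr)$.
\end{enumerate}
\end{theorem}

The upper bound uses pairs of large and nearly opposite steps, as \citet{Ba} uses pairs of nearby hyperplanes. To normalize them, we first put almost all the mass at a vertex of $M$. Fix $v\in\X$ such that $H(v)$ is a vertex, and let $L_v=\{y\in L\colon y(v)=0\}$. For $y$ in a bounded subset of $L_v$ and small $\epsilon>0$, let $\pi_\epsilon(y)$ be the density with value $\epsilon e^{y(x)}$ at each $x\ne v$.

\begin{lemma}\label{lem:pair}
Under the assumptions of Th.~\ref{th:length}, let $w,w'\in W$ have no zeros on $\X$, with $\sgn w=\sgn w'$ and $w(v)=w'(v)<0<\max w$. For small $\epsilon$ there is a chain of length 2 from $\pi_\epsilon(y)$ to $\pi_\epsilon(y')$, where
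\begin{equation*}
y'=y+\beta\sgn(w)\log(w/w')+o(1),\qquad\epsilon\to0.
\end{equation*}
On each compact set of such triples $(y,w,w')$ the error is uniform, and $y'$ is continuous for each small $\epsilon$.
\end{lemma}
\begin{proof}
Write $\pi=\pi_\epsilon(y)$. The function $G_1(\lambda)=\ex\pi{f(\lambda w)}$ is convex, equals 1 at 0, and tends to $+\infty$ with $\lambda$. For each fixed $\lambda>0$, it converges to $f(\lambda w(v))<1$ as $\epsilon\to0$. So $G_1=1$ has exactly one positive root $\lambda$. This root is simple, and $\lambda\to+\infty$.

With this $\lambda$, put $G_2(s)=\ex\pi{f(\lambda w)f(-s\lambda w')}$. This function is convex and $G_2(0)=1$. By Eq.~\eqref{eq:asy},
\begin{equation}\label{eq:pair}
f(\lambda w)f(-s\lambda w')\to\left(\frac{w}{sw'}\right)^{\beta\sgn w}
\end{equation}
uniformly for $s\in[1/2,2]$. The limit equals $s^\beta$ at $v$, and $\pi(v)\to1$, so $G_2(s)\to s^\beta$ uniformly on that interval. Hence $G_2=1$ has exactly one positive root $s$. This root is simple, and $s\to1$.

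The chain is $\pi$, $f(\lambda w)\pi$, $f(-s\lambda w')f(\lambda w)\pi$, and Eq.~\eqref{eq:pair} gives $y'$. All the limits are uniform on compact sets of triples, and simple roots depend continuously on the data.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:length}]
\begin{enumerate}
\item We first show that each $g(w)$, $w\in W$, lies within a fixed distance $C$ of the space of some flag. As $\X$ has finitely many subsets, there is $\Gamma\ge1$ with the following property. For all $S\subset\X$ and $w\in W$, some $w_S\in W$ agrees with $w$ on $S$ and satisfies $\|w_S\|\le\Gamma\max_S|w|$. We put $w_\emptyset=0$.

Order $\X$ by decreasing $|w|$, and cut the list wherever a value is strictly larger than $\Gamma$ times the next. Call the resulting groups $B_1,\dots,B_t$. Put $S_l=B_{l+1}\cup\dots\cup B_t$ and $h_l=w-w_{S_l}$. The zeros of $w$, if there are any, form exactly the last group, and in that case we take $h_t=1$ instead. Each $h_l$ vanishes on $S_l$. On a group $B_l$ where $w\neq0$ we have $|w|>\|w_{S_l}\|$, so $h_l$ has the sign of $w$ there. Thus $h_1,\dots,h_t$ is a flag with layers $B_l$. If $u_l=\min_{B_l}|w|$, then $u_l\le|w|\le\Gamma^Nu_l$ on $B_l$. Since $g$ is odd, Eq.~\eqref{eq:ratio} gives
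\begin{equation*}
\Bigl\|g(w)-\sum_l g(u_l)s_l\Bigr\|\le C,
\end{equation*}
with $C$ independent of $w$.

Suppose $D<\tau$. The sums of $D$ spaces of flags are finitely many proper subspaces of $L$. Choose $z$ outside all of them, taking both signs. For each $R>0$ there is $p\in\Dens$ with $\ex p{e^{Rz}}=1$. A chain from $p$ to $e^{Rz}p$ gives $Rz=\sum_{j=1}^Dg(w_j)$. So $Rz$ is within $DC$ of one of the subspaces, which is false for large $R$.

\item Let $Z$ be the space of a flag with at least two layers, and let $v\in B_{l_0}$. The subspace $Y=Z\cap L_v$ consists of the sums $\sum_lc_ls_l$ with $c_{l_0}=0$. Changing the signs of the $h_l$ does not change $Z$. We may thus assume that $h_{l_0}(v)<0$ and that another $h_l$ is positive at some point of its layer. For an element $\sum_lc_ls_l$ of $Y$, put
\begin{equation*}
w=\sum_lR^{-l}h_l,\qquad w'=\gamma\sum_lR^{-l}e^{-c_l/\beta}h_l,
\end{equation*}
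with $\gamma$ such that $w'(v)=w(v)$. As $R\to+\infty$ we have $\gamma\to1$, and on $B_l$ we have $R^lw\to h_l$ and $R^lw'\to e^{-c_l/\beta}h_l$. So Lemma~\ref{lem:pair} applies for large $R$, and
\begin{equation}\label{eq:translate}
\beta\sgn(w)\log(w/w')\to\sum_lc_ls_l
\end{equation}
uniformly on bounded subsets of $Y$.

Take $\tau$ flags whose spaces sum to $L$. Intersecting with $L_v$ lowers the dimension of each space by one. The intersections therefore span a subspace of dimension at least $N-\tau$ of $L_v$, which has dimension $N-1$. We complete it with at most $\tau-1$ functions $\one_{\{x\}}$, $x\ne v$, each given by a flag $(h,1)$. After discarding zero spaces, we have $L_v=Y_1+\dots+Y_k$ with $k\le2\tau-1$. Fix linear maps $z\mapsto z_j\in Y_j$ with $z=\sum_jz_j$ for $z\in L_v$.

Let $p,q\in\Dens$. Choose $h_0\in W$ that vanishes at $v$ and is negative elsewhere, and put $\epsilon=1/f(\Lambda)$. In the density $p_\Lambda=f(\Lambda h_0+a)p$, the normalizing constant satisfies $0\le a\le\ln_\phi(1/p(v))$. By Eq.~\eqref{eq:asy}, as $\Lambda\to+\infty$,
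\begin{equation*}
p_\Lambda=\pi_\epsilon(y_p+o(1)),\qquad y_p(x)=\log p(x)-\beta\log|h_0(x)|\quad(x\ne v).
\end{equation*}
In the same way $q_\Lambda=\pi_\epsilon(y_q+o(1))$.

Let $K$ and $\delta$ be given by Lemma~\ref{lem:brouwer} for the map $\Phi(z)=y_p+z$ of $L_v$ and the value $y_q$. For $z\in K$, start from $p_\Lambda$ and apply Lemma~\ref{lem:pair} successively with the pairs $(w,w')$ attached to $z_1,\dots,z_k$. We arrive at a density $\pi_\epsilon(\Psi(z))$, with $\Psi$ continuous. Choose first $R$ large, using Eq.~\eqref{eq:translate}, and then $\Lambda$ large. Then $\sup_K\|\Psi-\Phi\|\le\delta$, and the coordinate $y$ of $q_\Lambda$ is within $\delta$ of $y_q$. Hence for some $z$ we arrive exactly at $q_\Lambda$. With the steps from $p$ to $p_\Lambda$ and from $q_\Lambda$ to $q$, the chain has length $2k+2\le4\tau$.

\item Points taken from distinct layers of a flag have affinely independent images, because the corresponding $h_l$ form a triangular matrix on them. So at most $\rk S$ layers meet $S$, and the restriction to $S$ of the space of the flag has dimension at most $\rk S$. This gives $|S|\le\tau\rk S$.

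For the upper bound put $\X_1=\X$. As long as $\X_j$ is non-empty, take $I_j\subset\X_j$ from the result of Bonnice and Edelstein, and put $\X_{j+1}=\X_j\setminus I_j$. Let $F_j$ be the set of $x\in\X$ with $H(x)$ in the affine hull of $H(I_j)$, so that $F_j\cap\X_j=I_j$. Form a flag as follows. It begins with an element of $W$ whose zero set is $F_j$, omitted if $F_j=\X$. It continues with the barycentric coordinates of $H(I_j)$, extended to affine functions. For each $b\in I_j$, the space of this flag contains a function that equals $\one_{\{b\}}$ on $\X_j$. These $N$ functions form a triangular system, so $\tau$ is at most the number of sets $I_j$.

For each of the $|I_j|$ integers $n$ with $|\X_{j+1}|<n\le|\X_j|$, we have $|I_j|\ge\rho(n)/2$. The number of sets is therefore at most $\sum_n2/\rho(n)$. Finally, $\rho(n)\ge\max(1,n/A)$ and $N/A\le m+1$, so
\begin{equation*}
\sum_{n=1}^N\frac2{\rho(n)}\le\int_0^N\frac{2\,dt}{\max(1,t/A)}\le2A\bigl(1+\log(m+1)\bigr).\qedhere
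\end{equation*}
\end{enumerate}
\end{proof}

\begin{example}[Independence model]
Let $\X=\{0,1\}^m$ and $H(x)=x$, so that $M$ is the cube. An affine subspace of dimension $d$ contains at most $2^d$ vertices, hence $\rho(n)\ge1+\log_2n$. Under the assumptions of Th.~\ref{th:length},
\begin{equation*}
\frac{2^m}{m+1}\le D\le(8+o(1))\frac{2^m}m,\qquad m\to\infty.
\end{equation*}
So updates of the one-dimensional margins can create an arbitrary dependence. Classical updates preserve all the odds ratios.
\end{example}

\begin{example}[General position]
If any $m+1$ points of $H(\X)$ are affinely independent, any set of at most $m$ points can serve as $I_j$ in the construction of the flags. Under the assumptions of Th.~\ref{th:length}, we get $N/(m+1)\le D\le4\lceil N/m\rceil$.
\end{example}

\begin{example}[Exponential growth]
The growth assumption cannot be dropped. For $g(u)=u+\frac13\sin u$ we have $\psi'+\psi^2\ge1/9$, so $e^g$ is a self-dual deformed exponential. By Th.~\ref{th:class}, any two densities are joined by a chain. After $k$ steps, however, $\log(q/p)$ is within $k/3$ of $W$. Hence $D=+\infty$ unless the family is saturated.
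\end{example}

For a single statistic the count can be made much more precise.

\begin{theorem}\label{th:one}
Let the deformation be self-dual with power growth, and let $m=1$.
\begin{enumerate}
\item For each $p\in\Dens$ there is $q\in\Dens$ such that every chain from $p$ to $q$ has length at least $N-1$, and at least $N$ if $N$ is odd.
\item Any two elements of $\Dens$ are joined by a chain of length $N$ if $N$ is odd, and of length $N+1$ if $N$ is even.
\end{enumerate}
In particular, $D=N$ for odd $N$.
\end{theorem}

\begin{proof}
We identify $\X$ with the values $x_1<\dots<x_N$ of $H$, and $W$ with the affine functions on $\reals$.
\begin{enumerate}
\item Put $\delta=\frac13\min_i(x_{i+1}-x_i)$, $\Gamma=1+(x_N-x_1)/\delta$ and $b=\ln_\phi(1/\min p)$. For $i<N$, let $J_i=[x_i-\delta,x_{i+1}+\delta]$ and $\Delta_iz=z(x_{i+1})-z(x_i)$.

If $w\in W$ has no zero in $J_i$, then $w(x_{i+1})/w(x_i)\in[1/\Gamma,\Gamma]$. By Eq.~\eqref{eq:ratio} there is a constant $C$ such that $|\Delta_ig(w)|\le C$ in that case. We enlarge $C$ so that the same bound holds whenever $\|w\|\le b\Gamma$.

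Say that $w$ \emph{serves} $i$ if $(-1)^{i+1}\Delta_ig(w)>C$. Then the slope of $w$ has sign $(-1)^{i+1}$, and the zero of $w$ lies in $J_i$. Intervals $J_i$ with distinct indices of the same parity are disjoint, so $w$ serves at most one index.

Let $q=p*z$, where $z(x_i)=R$ for even $i$, $z(x_i)=0$ for odd $i$, and $R>NC$. A chain of length $k\le N$ from $p$ to $q$, with steps $p_j=f(w_j)p_{j-1}$, satisfies
\begin{equation*}
\sum_{j=1}^k(-1)^{i+1}\Delta_ig(w_j)=R,\qquad i=1,\dots,N-1.
\end{equation*}
So every index is served by some $w_j$, and $k\ge N-1$.

For odd $N$ we show that $w_1$ serves no index, which gives $k\ge N$. Since $f(w_1)p$ is a density, $0\le\max_\X w_1\le b$. If the slope of $w_1$ has absolute value at most $b/\delta$, then $\|w_1\|\le b\Gamma$ and we are done. Otherwise the zero of $w_1$ is within $\delta$ of the end point at which $w_1$ is largest. For a negative slope the zero lies only in $J_1$, but serving 1 requires a positive slope. For a positive slope it lies only in $J_{N-1}$, but serving the even index $N-1$ requires a negative slope.

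\item Let $N$ be odd. We use one step at each point, with alternating slopes. The unknowns are $b_1,\dots,b_N$ and $\xi_1,\dots,\xi_{N-1}$. Put $\xi_0=\xi_N=0$, $t_j=(-1)^j(\xi_j-\xi_{j-1})$, and
\begin{equation*}
w_j(x)=(-1)^j\Lambda e^{t_j/\beta}(x-x_j)+g^{-1}(b_j),\qquad z_j=\sum_{l=1}^jg(w_l).
\end{equation*}
The functions $p,e^{z_1}p,\dots,e^{z_N}p$ form a chain from $p$ to $q$ if the map
\begin{equation*}
\Psi_\Lambda(b,\xi)=\bigl(z_N,\ \log\ex p{e^{z_1}},\dots,\log\ex p{e^{z_{N-1}}}\bigr)
\end{equation*}
of $\reals^{2N-1}$ into itself has the value $(\log(q/p),0,\dots,0)$.

We let $\Lambda\to+\infty$ and write $\approx$ for equality up to two terms: a constant that does not depend on $(b,\xi,\Lambda)$, and an error $o(1)$ that is locally uniform in $(b,\xi)$. Put $\sigma_j=\xi_j$ for even $j$, and $\sigma_j=\xi_j-g(\Lambda)$ for odd $j$. We have $g(w_j(x_j))=b_j$, and Eq.~\eqref{eq:asy} gives
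\begin{equation*}
g(w_j(x_i))\approx\sgn(i-j)(\sigma_j-\sigma_{j-1}),\qquad i\ne j.
\end{equation*}
The sums telescope. Since $\sigma_0=0$ and $\sigma_N=-g(\Lambda)$,
\begin{align*}
z_N(x_i)&\approx\sigma_{i-1}+b_i+\sigma_i+g(\Lambda)=b_i+\xi_{i-1}+\xi_i,\\
z_j(x_i)&\approx\sigma_j\qquad(i>j),\\
z_j(x_i)&\approx z_N(x_i)-\sigma_j-g(\Lambda)\qquad(i\le j).
\end{align*}
By the first line, $z_N$ has a limit $y$, and $(b,\xi)\mapsto(y,\xi)$ is an affine bijection.

For even $j<N$, the points with $i\le j$ make a vanishing contribution to $\ex p{e^{z_j}}$. Thus $\log\ex p{e^{z_j}}\to\xi_j+a_j$ for a constant $a_j$. For odd $j<N$, the points with $i>j$ make a vanishing contribution. Thus $\log\ex p{e^{z_j}}\to-\xi_j+a_j(y)$ for a continuous function $a_j$. It follows that $\Psi_\Lambda$ converges locally uniformly to a homeomorphism of $\reals^{2N-1}$ onto itself. By Lemma~\ref{lem:brouwer}, it takes the required value for large $\Lambda$.

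For even $N$, insert an auxiliary point between $x_1$ and $x_2$. Give it weight zero in $\E_p$, and prescribe $z_{N+1}=0$ there. The first and the last point keep a positive weight, so all the $a_j$ are finite. The same argument then gives a chain of length $N+1$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}

Ths.~\ref{th:class} and~\ref{th:simplex} limit the possible extensions of \citet{P11}. For a self-dual non-classical deformation, no unsaturated family can be described by a space of statistics, and hence by a marginal polytope, from each of its members. Ths.~\ref{th:length} and~\ref{th:one} measure how fast the initial density is lost under power growth. For example, seven Kaniadakis updates of the mean score of a die can turn any positive distribution of the six faces into any other, and four are not always enough.

The phenomenon depends on the chart and on the assumptions on $\phi$. In the additive chart of \citet{VC}, the densities $\exp_\phi(w+\ln_\phi p)$, $w\in W$, form the same set whichever of them is taken as $p$. The Tsallis exponential $(1+cu)^{1/c}$, $c\ne0$, is excluded here as it is in \citet{P11}. Its families can be written from any member $f(w_0)p$, by using the space $W/(1+cw_0)$.

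Two gaps remain. For one statistic and even $N$, we have proved only $N-1\le D\le N+1$. For several statistics, $D$ is within a factor of 4 of $\tau$, but we do not know whether the logarithm is needed in the comparison of $\tau$ with $A$ in item~\ref{it:tau} of Th.~\ref{th:length}.

\end{document}
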